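# Splice and Compare: A Short Proof That SODA Is Near-Optimal

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SODA is an adaptive bitrate controller that plans $K$ steps ahead and commits to the first step. Chen et al. showed that, with exact predictions, its dynamic regret over $N$ steps is $O(\rho^K N)$ and its competitive ratio is $1+O(\rho^K)$ for an explicit $\rho<1$. Their proof rests on a sensitivity analysis over all sets of active constraints. We give an elementary proof that exchanges the beginnings of two optimal trajectories. One inequality for this exchange shows both that the trajectories are exponentially close and that following the wrong one for a step costs little. The proof improves $\rho^K$ to $\rho^{3K}$. It also recovers the explicit horizon threshold and coefficient of the original theorem, after two corrections to its statement that we show are needed.

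**KEYWORDS:** Adaptive bitrate streaming, Model predictive control, Competitive analysis

## 1 INTRODUCTION

A video player must choose bitrates while knowing the network throughput only a short time ahead. It has to balance picture quality, the risk of an empty buffer, and the frequency of bitrate changes. The SODA controller of Chen et al. [10] does so by repeatedly solving a short planning problem. Its main guarantee [10, Theorem 4.1, stated formally as Theorem A.3] is that the price of limited foresight falls exponentially with the prediction horizon.

The difficulty lies in the constraints. Both the buffer level and the bitrate are bounded, and the bounds that bind change with the data. We avoid tracking them by comparing two optimal trajectories directly.

**Our Contributions.**

1) **A Short Proof.** The core argument is Appendix B. It uses only convexity and elementary inequalities, and it quotes no outside result. Table 1 lists what it replaces.
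2) **A Stronger Bound.** The exponent is three times larger (Theorem A.1), and the explicit bound of [10] follows (Corollary A.2).
3) **A Weaker Hypothesis.** The original proof needs the buffer to be refillable in one step. With one more lemma, any positive refill rate gives an exponential bound (Theorem A.6).

**Table 1: The ingredients of the two proofs.**

| Task | Chen et al. [10] | This paper |
|---|---|---|
| Handle constraints | Enumerate active sets, prove a closure lemma, glue along a parameter path | One explicit splice |
| Obtain decay | Implicit function theorem, inverses of banded matrices | One exchange inequality |
| Bound one step | Distance to the clairvoyant action | The same inequality |
| Sum over time | Propagate errors, absorb them, convert distance to cost | A telescoping sum |

## 2 GAPS AND OPPORTUNITIES

**Gaps.** The formal statement in [10] contains two slips. Section D.2 shows by example that each one makes it false as printed.

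- Its Assumption A.1 is described as letting the lowest bitrate fill the buffer, and its Appendix B accordingly omits the constraint $r\ge r_{\min}$. That constraint is redundant when $\omega_{\min}/r_{\min}-1\ge x_{\max}$, but the printed inequality lacks the "$-1$". We first treat the intended inequality, which we call *one-step refill*, and then the printed one.
- The smoothness constant $\ell_c$ that enters $\rho$ is printed without the switching weight $\gamma$. Throughout, $\rho$ is the decay factor of [10] with this constant enlarged where necessary, as specified in Section A.1.

**Opportunities.** A finite buffer cannot drain at full speed for long. Any two trajectories therefore have room to trade places within a bounded time. If both are optimal, the trade cannot lower their total cost, and this forces them to be close.

## 3 SODA OVERVIEW

### 3.1 The Time-Based Formulation

We use the model analyzed in [10] and write $X=x_{\max}$ and $\Delta x_s=x_s-x_{s-1}$. At step $s$ the bandwidth is $\omega_s$. The controller chooses an inverse bitrate $u_s\in[1/r_{\max},1/r_{\min}]$, and the buffer level changes by $\Delta x_s=\omega_su_s-1$. The initial values $x_0\in[0,X]$ and $u_0$ are given.

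A trajectory $x=(x_1,\dots,x_N)$ thus determines the actions. It is *feasible* if, for all $s$,

$$0\le x_s\le X,\qquad -\delta_s\le\Delta x_s\le f_s,\qquad\text{where } \delta_s=1-\frac{\omega_s}{r_{\max}},\quad f_s=\frac{\omega_s}{r_{\min}}-1 .$$

Its cost is

$$J(x)=\sum_{s=1}^N\Big(\omega_su_s^2+\beta\, b(x_s)+\gamma(u_s-u_{s-1})^2\Big),\qquad u_s=\frac{1+\Delta x_s}{\omega_s}.$$

Here $\beta,\gamma>0$. For a target level $\bar x\in[0,X]$ and $0<\epsilon<1$, the buffer cost $b(x)$ equals $(x-\bar x)^2$ if $x\le\bar x$ and $\epsilon(x-\bar x)^2$ otherwise.

**Assumption 3.1.** *We have $0<\omega_{\min}\le\omega_s\le\omega_{\max}$ for all $s$, $\ \omega_{\max}/r_{\max}\le1-\delta$ for some $\delta>0$, and $f:=\omega_{\min}/r_{\min}-1>0$.*

Thus $\delta_s\ge\delta$ and $f_s\ge f$. One-step refill means $f\ge X$. We put $d=\lceil X/\delta\rceil$ and note that $d\ge X$, since $\delta<1$.

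### 3.2 Control Mechanism

At time $t$, let $T=t+K-1$. If $T<N$, SODA minimizes the cost of steps $t,\dots,T$ under the terminal constraints $x_T=\bar x$ and $u_T=1/\omega_T$. Otherwise it minimizes the whole remaining cost. In both cases it commits to the first step. Predictions are exact throughout.

The terminal constraints say that $x_{T-1}=x_T=\bar x$. Holding the buffer at $\bar x$ afterwards is feasible and adds a constant to the cost. So, for $T<N$, SODA's *plan* minimizes $J$ over the feasible trajectories that follow its past before time $t$ and equal $\bar x$ from time $T-1$ on.

We write cost(SODA) for the cost of the committed trajectory and cost(OPT) for the minimum of $J$. Dynamic regret bounds their difference, and the competitive ratio bounds their quotient.

## 4 THEORETICAL INSIGHTS

### 4.1 One-Step Refill

**Theorem 4.1.** *[Informal] Under one-step refill, for every $K\ge2d+3$, SODA has dynamic regret $O(\rho^{3K}N)$ and competitive ratio $1+O(\rho^{3K})$.*

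The formal version is Theorem A.1. To see the idea, let $y$ be SODA's plan at time $t$, and let $z$ be the best continuation of the same past. Let them swap their initial parts up to time $n$ and then return to their own courses within $d$ steps.

Moving slightly toward this swap brings $y$ and $z$ closer before time $n$. By strong convexity, this saves an amount proportional to their accumulated squared distance. Optimality requires the saving to be paid back during the short return. Hence every window of $d+1$ steps adds at least a fixed fraction to the accumulated distance. That distance is bounded, so it must start exponentially small.

### 4.2 Slower Refill

**Theorem 4.2.** *[Informal] Under Assumption 3.1 alone, the regret per step and the excess competitive ratio are exponentially small in $K$. Under the printed assumption of [10] with $x_{\max}\ge2$, both are $O(\rho^K)$.*

The formal version is Theorem A.6. Only the time needed for the swap has to be estimated again.

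## 5 RELATED WORK

### 5.1 Perturbation Analysis of Predictive Control

The closest work is [10], whose proof is the only one of this theorem that we know. It follows the framework of Lin et al. [8, 9], which turns decaying perturbation bounds into regret bounds. Xu and Anitescu [7] prove related decay estimates for linear-quadratic problems. We use the same clairvoyant continuations as [8–10], but we telescope their costs instead of their positions. This step is the performance difference lemma of Kakade and Langford [5], which [9] also names as an inspiration.

### 5.2 Exchange and Energy Arguments

Moving two optimal solutions toward each other along part of their difference is a classical device for separable convex flow problems; see Granot and Veinott [4]. Bounding the energy in a region by the energy in an adjacent layer is the method behind Saint-Venant's principle [1] and Widman's hole-filling technique [2]. Related decay results in control include exponential turnpike theorems [6] and spatial sensitivity bounds [11]. Our contraction factor has the form known for inverses of banded matrices [3]. What we add is a splice that respects SODA's constraints and serves for both the decay and the regret.

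## 6 LIMITATIONS AND FUTURE WORK

We do not treat the results of [10] on inexact predictions or monotone plans. We bypass its general perturbation bound and do not reprove it.

The printed assumption of [10] also admits the range $X-1\le f<X$, which its proof does not cover. There, for $X\ge2$, we obtain the rate $\rho^K$ with our own threshold and coefficient. For $1<X<2$ our decay factor may exceed $\rho$, and for $X\le1$ SODA need not be well defined. We do not know the best rate when $f$ is small.

## 7 CONCLUSION

SODA is near-optimal because two trajectories in a bounded buffer can trade places quickly. Once this trade is written down, convexity gives the theorem without any analysis of active sets.

## REFERENCES

[1] R. A. Toupin. 1965. Saint-Venant's principle. *Archive for Rational Mechanics and Analysis*, 18, 83–96.

[2] K.-O. Widman. 1971. Hölder continuity of solutions of elliptic systems. *Manuscripta Mathematica*, 5, 299–308.

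[3] S. Demko, W. F. Moss, and P. W. Smith. 1984. Decay rates for inverses of band matrices. *Mathematics of Computation*, 43, 491–499.

[4] F. Granot and A. F. Veinott, Jr. 1985. Substitutes, complements and ripples in network flows. *Mathematics of Operations Research*, 10, 3, 471–497.

[5] S. Kakade and J. Langford. 2002. Approximately optimal approximate reinforcement learning. In *Proceedings of ICML*.

[6] T. Damm, L. Grüne, M. Stieler, and K. Worthmann. 2014. An exponential turnpike theorem for dissipative discrete time optimal control problems. *SIAM Journal on Control and Optimization*, 52, 3, 1935–1957.

[7] W. Xu and M. Anitescu. 2018. Exponentially accurate temporal decomposition for long-horizon linear-quadratic dynamic optimization. *SIAM Journal on Optimization*, 28, 3.

[8] Y. Lin, Y. Hu, H. Sun, G. Shi, G. Qu, and A. Wierman. 2021. Perturbation-based regret analysis of predictive control in linear time varying systems. arXiv:2106.10497.

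[9] Y. Lin, Y. Hu, G. Qu, T. Li, and A. Wierman. 2022. Bounded-regret MPC via perturbation analysis: prediction error, constraints, and nonlinearity. arXiv:2210.12312.

[10] T. Chen, Y. Lin, N. Christianson, Z. Akhtar, S. Dharmaji, M. Hajiesmaili, A. Wierman, and R. K. Sitaraman. 2024. SODA: An adaptive bitrate controller for consistent high-quality video streaming. In *ACM SIGCOMM 2024*. DOI: 10.1145/3651890.3672260.

[11] L. Grüne and M. Sperl. 2026. Decaying sensitivity of the zero solution for a class of nonlinear optimal control problems. arXiv:2602.05020.

## A PROOF OUTLINE

Section A.1 states the main result, Section A.2 gives the three lemmas behind it, and Section A.3 covers slower refill. Assumption 3.1 is in force throughout.

### A.1 Formal Statements

Define

$$\mu=\epsilon\beta,\qquad \Lambda=\frac4{\omega_{\min}}+\frac{16\gamma}{\omega_{\min}^2},\qquad \kappa=\frac\Lambda\mu,\qquad \lambda=\frac{\sqrt{1+\kappa}-1}{\sqrt{1+\kappa}+1},\qquad A=\frac{\kappa\Lambda X^2}2 .$$

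**Theorem A.1.** *Suppose $f\ge X$ and $K\ge2d+3$. Then SODA is well defined and, with $e_K=A\lambda^{K/(d+1)-3}$,*

$$\mathrm{cost(SODA)}-\mathrm{cost(OPT)}\le e_K\max\{N-K,0\}\le\omega_{\max}\,e_K\,\mathrm{cost(OPT)}.\tag{1}$$

The proof is in Section B.4. For comparison, we write the constants of [10] in terms of a parameter $M$:

$$\rho=\Big(1-\frac2{1+\sqrt{1+M/\mu}}\Big)^{\frac1{3(d+3)}},\quad C=\frac{(1+\omega_{\max})(3\beta+M)}{\rho^{d+3}},\quad C'=\frac{C(1+\rho)r_{\min}+\rho}{\omega_{\min}r_{\min}\rho},$$

$$B=\frac{C^2+C'^2}{1-\rho}\Big(1+\frac{(C+C')^2}{1-\rho}\Big),\qquad C_1=8\Big(2B(4\gamma+\beta+\omega_{\max})\frac{4+\omega_{\min}^2}{\mu\,\omega_{\min}^2}\Big)^{1/2}.$$

The printed value of $M$ is

$$M_0=\max\{6\omega_{\min}(\omega_{\min}+3),\,4X(\omega_{\min}+8\gamma)\}/\omega_{\min}^3 .$$

The derivation in [10] requires $M\ge3\ell_c$, and every valid smoothness constant satisfies $3\ell_c\ge\Lambda$ (Section D.2). We allow **any** $M\ge\Lambda$. This includes the printed value whenever $M_0\ge\Lambda$, as well as every corrected value.

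**Corollary A.2** (Theorem A.3 of [10], corrected). *Suppose $f\ge X$, $M\ge\Lambda$, and*

$$K\ge\tfrac14\ln\big(16B(C^2+C'^2)\big)\big/\ln(1/\rho).$$

*Then SODA has dynamic regret $O(\rho^KN)$, and*

$$\mathrm{cost(SODA)}\le(1+C_1\rho^{K-1})\,\mathrm{cost(OPT)}.$$

This is a comparison of constants, carried out in Section D.1.

### A.2 Proof Outline for One-Step Refill

**Reducing to one step.** Let $z^t$ minimize $J$ over the feasible trajectories that agree with SODA through time $t$. Put $R_t=J(z^t)-J(z^{t-1})$. Since $z^0$ is the offline optimum and $z^N$ is SODA's trajectory,

$$\mathrm{cost(SODA)}-\mathrm{cost(OPT)}=\sum_{t=1}^NR_t.\tag{2}$$

For $t>N-K$, SODA's plan is $z^{t-1}$, so $R_t=0$. From now on, fix $t\le N-K$ and let $y$ be the plan at time $t$. Put $z=z^{t-1}$ and $h=y-z$. Then $h_s=0$ for $s<t$, and $|h_s|\le X$ for all $s$.

**Splicing.** Fix $n\ge t$. If $h_n\ge0$, the *splice at $n$* is the sequence $\theta$ given by $\theta_s=h_s$ for $s\le n$ and, for $s>n$, by

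$$\theta_s=\max\{\theta_{s-1}-m_s,\,0\},\qquad m_s=\min\{\delta_s+\Delta z_s,\ f_s-\Delta y_s\}\ge0 .$$

If $h_n<0$, apply this definition with $y$ and $z$ interchanged and negate the result. In both cases $z+\theta$ follows $y$ through time $n$ and then heads for $z$, while $y-\theta$ does the opposite.

**Lemma A.3.** *Each $\theta_s$ lies between $0$ and $h_s$, the sequence $|\theta_s|$ is nonincreasing for $s\ge n$, and both $z+\theta$ and $y-\theta$ are feasible. If $f\ge X$, then $\theta_s=0$ for $s\ge n+d$.*

Call $n$ *$L$-good* if $t\le n\le T-L$ and the splice at $n$ vanishes from time $n+L-1$ on. Under one-step refill, every $n\in[t,T-d-1]$ is $(d+1)$-good.

**Measuring distance.** For a sequence $\xi$ with $\xi_0=0$, put $v_0(\xi)=0$ and $v_s(\xi)=\Delta\xi_s/\omega_s$. Define the positive semidefinite bilinear forms

$$p_s(\xi,\zeta)=\omega_sv_s(\xi)v_s(\zeta)+\gamma\,\Delta v_s(\xi)\,\Delta v_s(\zeta),\qquad q_s(\xi,\zeta)=p_s(\xi,\zeta)+\mu\,\xi_s\zeta_s .$$

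They involve only the times $s-2,s-1,s$. We abbreviate $p_s(\xi)=p_s(\xi,\xi)$, and likewise for $q_s$. Applying $(a-a')^2\le2a^2+2a'^2$ to each difference gives

$$\sum_{s\le n}p_s(\xi)\le\Lambda\sum_{s\le n}\xi_s^2\qquad\text{for every }n.\tag{3}$$

The *energy* of $h$ up to time $n$ is $E_n=\sum_{s\le n}q_s(h)$.

**Lemma A.4.** *If $\theta$ is the splice at an $L$-good time and $0<\tau\le1$, then*

$$0\le J(z+\tau\theta)-J(z)\le-2\tau\sum_sq_s(\theta,h-\tau\theta).\tag{4}$$

Letting $\tau\to0$ gives the decay, and taking $\tau=1$ bounds the regret of the step.

**Lemma A.5.** *If $n$ is $L$-good, then $E_n\le\lambda E_{n+L}$ and $E_n\le\Lambda X^2$. If $t$ is $L$-good, then $R_t\le\frac\kappa2E_{t+L}$.*

The three lemmas are proved in Sections B.1–B.3.

### A.3 Proof Outline for Slower Refill

Let $D=\lceil2X/\delta+2X/f\rceil$ and $\sigma=\min\{\delta,f\}/(2+2\gamma/\omega_{\min})$.

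**Theorem A.6.** *There is a $K_0$, polynomially bounded in $X$, $1/\delta$, $1/f$, $\gamma/\omega_{\min}$ and $\kappa$, such that for $K\ge K_0$ SODA is well defined and (1) holds with $e_K=A\lambda^{(K-K_0)/(D+1)}$. If also $\omega_{\min}/r_{\min}\ge X\ge2$, $M\ge\Lambda$ and $K\ge3K_0$, then $e_K\le A\rho^K$.*

Lemmas A.4 and A.5 do not use one-step refill, so we only need a supply of good times. The next lemma provides it. Both proofs are in Appendix C.

**Lemma A.7.** *Any $D$ consecutive steps in $\{t+1,\dots,N\}$ include a step $s$ with $-\delta_s+\sigma\le\Delta z_s\le f_s-\sigma$.*

## B PROOFS FOR ONE-STEP REFILL

### B.1 Proof of Lemma A.3

The statement is symmetric in $y$ and $z$, so assume $h_n\ge0$. After time $n$, the sequence $\theta$ is nonnegative and nonincreasing. Feasibility of $y$ and $z$ gives

$$m_s+\Delta h_s=\min\{\delta_s+\Delta y_s,\ f_s-\Delta z_s\}\ge0.\tag{5}$$

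So, as long as $\theta_s>0$, induction gives $\theta_s=\theta_{s-1}-m_s\le h_{s-1}+\Delta h_s=h_s$. Hence $\theta_s$ always lies between $0$ and $h_s$. The two new trajectories therefore lie between $y$ and $z$, and so in $[0,X]$.

Through time $n$ they coincide with $y$ and $z$. For $s>n$ we have $-m_s\le\Delta\theta_s\le0$, so

$$-\delta_s\le\Delta(z+\theta)_s\le\Delta z_s,\qquad\Delta y_s\le\Delta(y-\theta)_s\le f_s .$$

Both are thus feasible.

Now let $f\ge X$, and take $s>n$ with $\theta_s>0$. If $m_s=f_s-\Delta y_s$, then $y-\theta$ rises by $f_s\ge X$ at step $s$. This is impossible, because $y_s-\theta_s<X$. So $m_s=\delta_s+\Delta z_s$, and $z+\theta$ falls by $\delta_s\ge\delta$. If $\theta_{n+d}$ were positive, we would get $0<(z+\theta)_{n+d}\le X-d\delta\le0$. ∎

### B.2 Proof of Lemma A.4

The trajectories $z+\tau\theta$ and $y-\tau\theta$ are feasible by convexity. The splice vanishes for $s<t$ and for $s\ge T-1$, so they are admissible in the problems that define $z$ and $y$, respectively. Hence

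$$0\le J(z+\tau\theta)-J(z)\le J(z+\tau\theta)+J(y-\tau\theta)-J(z)-J(y).$$

The function $\varphi(x)=\beta b(x)-\mu(x-\bar x)^2$ is convex. The cost $J$ is $\sum_s\varphi(x_s)$ plus a quadratic polynomial whose part of degree two is $\sum_sq_s$.

Moving two points toward each other by equal amounts, within the interval they span, cannot increase the sum of their $\varphi$-values. So $\varphi$ contributes at most $0$ to the right side. On expanding squares, the polynomial contributes exactly $-2\tau\sum_sq_s(\theta,h)+2\tau^2\sum_sq_s(\theta)$. ∎

### B.3 Proof of Lemma A.5

Let $\theta$ be the splice at $n$, and put $g=h-\theta$ and $W=\{n+1,\dots,n+L\}$. Dividing (4) by $\tau$ and letting $\tau\to0$ gives $\sum_sq_s(\theta,h)\le0$. The terms with $s\le n$ sum to $E_n$, the terms with $s>n+L$ vanish, and $\theta_sh_s\ge0$. Therefore

$$E_n\le-\sum_{s\in W}p_s(\theta,h).\tag{6}$$

**Contraction.** Let $c=(\sqrt{1+\kappa}-1)/2$, so that $4c(1+c)=\kappa$ and $c/(1+c)=\lambda$. By Young's inequality,

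$$-p_s(\theta,h)=p_s(g,h)-p_s(h)\le\frac{p_s(g)}{4(1+c)}+c\,p_s(h).$$

Since $g$ vanishes through time $n$ and $|g_s|\le|h_s|$, inequality (3) gives

$$\sum_Wp_s(g)\le\Lambda\sum_Wh_s^2=4c(1+c)\mu\sum_Wh_s^2 .$$

So (6) yields $E_n\le c(E_{n+L}-E_n)$, that is, $E_n\le\lambda E_{n+L}$.

**Uniform bound.** We have $|v_s(h)|\le2X/\omega_{\min}$ and $|\Delta v_s(h)|\le4X/\omega_{\min}$. After time $n$ the splice goes monotonically from $h_n$ to $0$, so

$$\sum_W\omega_s|v_s(\theta)|\le X,\qquad\sum_W|\Delta v_s(\theta)|\le|v_n(h)|+2\sum_W|v_s(\theta)|\le\frac{4X}{\omega_{\min}} .$$

By (6), $E_n\le2X^2/\omega_{\min}+16\gamma X^2/\omega_{\min}^2\le\Lambda X^2$.

**Regret of one step.** Take $n=t$. Then $z+\theta$ agrees with SODA through time $t$, so $J(z^t)\le J(z+\theta)$. Note that $\theta_sg_s\ge0$, that $-4p_s(\theta,g)\le p_s(\theta-g)$, and that $|\theta_s-g_s|\le|h_s|$. Using (4) with $\tau=1$ and then (3),

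$$R_t\le-2\sum_{s\le t+L}p_s(\theta,g)\le\frac12\sum_{s\le t+L}p_s(\theta-g)\le\frac\Lambda2\sum_{s\le t+L}h_s^2\le\frac\kappa2E_{t+L}.\qquad∎$$

### B.4 Proof of Theorem A.1

From any level, the buffer can reach $\bar x$ within $d\le K-1$ steps and stay there. Each planning problem thus minimizes a strongly convex function over a nonempty compact convex set, so SODA is well defined.

Let $L=d+1$ and $j=\lfloor(K-1)/L\rfloor$. Then $j\ge2$ and $j\ge K/L-1$. The times $t,t+L,\dots,t+(j-1)L$ are $L$-good, so Lemma A.5 gives

$$R_t\le\frac\kappa2E_{t+L}\le\frac\kappa2\lambda^{j-2}E_{t+(j-1)L}\le A\lambda^{K/L-3}.\tag{7}$$

With (2), this proves the first inequality in (1).

For the second, every trajectory satisfies $\omega_su_s^2=(1+\Delta x_s)^2/\omega_s\ge(1+2\Delta x_s)/\omega_{\max}$. Summing over $s$ and using $K\ge2X$ gives

$$\omega_{\max}\,\mathrm{cost(OPT)}\ge N-2X\ge N-K.\qquad∎$$

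## C PROOFS FOR SLOWER REFILL

### C.1 Proof of Lemma A.7

Call a step $s>t$ *high* if $\Delta z_s>f_s-\sigma$ and *low* if $\Delta z_s<-\delta_s+\sigma$. The buffer rises by more than $f/2$ at a high step and falls by more than $\delta/2$ at a low one.

Let $u$ denote the actions of $z$, with $u_{N+1}:=u_N$. For $s<N$,

$$\frac{\partial J}{\partial x_s}(z)=\beta b'(z_s)+2(G_s-G_{s+1}),\qquad G_s=u_s+\frac\gamma{\omega_s}(2u_s-u_{s-1}-u_{s+1}).$$

Put $\eta=(\sigma/\omega_{\min})(1+2\gamma/\omega_{\min})$. At a high step, $u_s>1/r_{\min}-\sigma/\omega_{\min}$ and $u_{s\pm1}\le1/r_{\min}$, so $G_s>1/r_{\min}-\eta$. Likewise, $G_s<1/r_{\max}+\eta$ at a low step. Since

$$2\eta\le\frac{f+\delta}{\omega_{\min}}\le\frac1{r_{\min}}-\frac1{r_{\max}},$$

$G$ is strictly larger at high steps than at low steps.

Suppose $s$ is high and $s+1$ is low. The peak $z_s$ can be lowered slightly without losing feasibility, so $\partial J/\partial x_s\le0$. This forces $b'(z_s)<0$, that is, $z_s<\bar x$. In the same way, a trough between a low step and a high step lies above $\bar x$.

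A run of steps that are all high or low therefore turns at most once, since two successive turns would put a peak below the adjacent trough. Its falling part has fewer than $2X/\delta$ steps and its rising part fewer than $2X/f$. So the run is shorter than $D$. ∎

### C.2 Proof of Theorem A.6

Let $i_0$ be the least nonnegative integer with $\kappa X^2\lambda^{i_0}\le\sigma^2/4$. Define

$$L=D+1,\qquad L'=\lceil2X/\sigma\rceil D+1,\qquad K_1=(i_0+1)L',\qquad K_0=K_1+3L .$$

The buffer can reach $\bar x$ within $D$ steps, so SODA is well defined for $K\ge K_0$.

**Duration of a splice.** At a step $s>n$ with $\theta_s\ne0$, the quantity $|h|-2|\theta|$ increases by

$$\min\{\delta_s+\Delta z_s,\ f_s-\Delta y_s\}+\min\{\delta_s+\Delta y_s,\ f_s-\Delta z_s\}.$$

This follows from (5) when $h_n\ge0$, and the expression is symmetric in $y$ and $z$. All four entries are nonnegative. The two minima are attained in the same position, because corresponding entries differ by $\Delta h_s$. So the increase is at least $\min\{\delta_s+\Delta z_s,\,f_s-\Delta z_s\}$.

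By Lemma A.7, every $D$ such steps add at least $\sigma$. The quantity starts at $-|h_n|$, and it is less than $|h_s|$ while $\theta_s\neq0$. Hence

$$\theta_{n+iD}=0\quad\text{whenever}\quad i\sigma\ge|h_n|+|h_{n+iD}|.\tag{8}$$

**Two passes.** By (8), every $n\in[t,T-L']$ is $L'$-good. For $t\le s\le T-K_1$, Lemma A.5 then gives $\mu h_s^2\le E_s\le\lambda^{i_0}\Lambda X^2$, so $|h_s|\le\sigma/2$.

By (8) with $i=1$, every $n\in[t,T-K_1-L]$ is now $L$-good. So (7) holds with $K-K_1$ in place of $K$, which gives $R_t\le A\lambda^{(K-K_0)/L}$. Since $K_0\ge2X$, inequality (1) follows as in Section B.4.

Finally, suppose $\omega_{\min}/r_{\min}\ge X\ge2$. Then $f\ge X/2$, so $L\le2d+5\le2(d+3)$. Also $M\ge\Lambda$ gives $\lambda\le\rho^{3(d+3)}$. Hence $e_K\le A\rho^{3(K-K_0)/2}\le A\rho^K$ for $K\ge3K_0$. ∎

## D COMPARISON WITH THE PUBLISHED CONSTANTS

### D.1 Proof of Corollary A.2

Put $k=M/\mu\ge\kappa$, $\ \nu=\rho^{3(d+3)}\ge\lambda$, and $\alpha=\omega_{\max}\Lambda/2\ge2$. Then

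$$\frac1\nu=\frac{(\sqrt{1+k}+1)^2}k\le2+\frac4k,\qquad\ln\frac1\nu=2\operatorname{arsinh}\frac1{\sqrt k}\le\frac2{\sqrt\kappa}.$$

Since $\beta\ge\mu=M/k$, we have $3\beta+M\ge M(1+3/k)\ge M/(2\nu)$, and so $C\ge\alpha/\nu$.

Next, $B\ge C^4/(1-\rho)^2$. The hypothesis on $K$ and the definition of $C_1$ therefore give

$$\rho^{2K}\le\frac{1-\rho}{C^3}\le\frac{(1-\rho)\nu^3}{\alpha},\qquad C_1\ge\frac{C^2\sqrt\kappa}{1-\rho}.$$

The first of these forces $2K\ge9(d+3)$. So Theorem A.1 applies, and $e_K\le A\nu^{K/(d+1)-3}\le A\rho^{3K}\nu^{-3}$. This gives the regret bound, and also

$$\omega_{\max}e_K\le\alpha\kappa X^2\rho^{3K}\nu^{-3}\le\kappa X^2(1-\rho)\rho^K .$$

Finally, $X(1-\rho)\le(d+3)\ln(1/\rho)=\frac13\ln(1/\nu)$, which is at most $1/\sqrt\kappa$ and at most $C$. Multiplying these two bounds gives

$$\kappa X^2(1-\rho)\le\frac{C\sqrt\kappa}{1-\rho}\le C_1 .$$

Thus $\omega_{\max}e_K\le C_1\rho^{K-1}$. ∎

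### D.2 Why the Corrections Are Needed

Nothing above depends on the following examples.

**The refill condition.** Take $\omega_s\equiv\omega_{\min}=Xr_{\min}$, $x_0=0$, $\bar x=1/2$ and $N>K$. The printed assumption allows this. The buffer rises by at most $X-1$ per step, so the first plan exists only if $(K-1)(X-1)\ge1/2$. As $X\downarrow1$, the printed threshold on $K$ stays bounded, so it does not ensure that SODA is defined. At $X=1$, no horizon does.

**The smoothness constant.** In [10], $\ell_c$ bounds the Hessian of $\omega_su_s^2+\gamma(u_s-u_{s-1})^2$ as a function of three buffer levels. At constant bandwidth $\omega_{\min}$, the second derivative in the direction $(1,-2,1)/\sqrt6$ is $3\Lambda/4$. So a valid $\ell_c$ satisfies $3\ell_c\ge\Lambda$, whereas the printed $\ell_c$ does not depend on $\gamma$.

To see that this matters, let $N=K+1$ and $\omega_s\equiv\omega_{\min}=\omega=K^6$, and take

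$$X=2,\quad\bar x=1,\quad x_0=0,\quad\epsilon=\delta=\tfrac12,\quad u_0=\beta=\tfrac1\omega,\quad\gamma=\omega^2,$$

with $\omega_{\max}=2\omega$, $r_{\min}=\omega/3$ and $r_{\max}=4\omega$. One-step refill holds. With $M=M_0$ and $K\to\infty$, we have $M_0/\mu\to128$. So $\rho$ stays away from $1$, the threshold stays bounded, and $C_1=O(K^9)$. The printed theorem thus predicts a competitive ratio tending to $1$.

Put $a_s=\Delta x_s-\Delta x_{s-1}$, with $\Delta x_0=0$. Then

$$\omega J=\sum_s\big((1+\Delta x_s)^2+b(x_s)+\omega a_s^2\big).$$

Staying at $0$ shows that $\omega\,\mathrm{cost(OPT)}\le2N$.

The terminal constraints of SODA's first plan read $\sum_{s\le K}a_s=0$ and $\sum_{s\le K}sa_s=-1$. Their least-norm solution is $a^\circ_s=6(K+1-2s)/(K^3-K)$. It raises the buffer monotonically from $0$ to $1$, so it is feasible and its other cost terms total at most $5K$. The plan $a$ therefore satisfies

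$$\omega\|a-a^\circ\|^2=\omega\big(\|a\|^2-\|a^\circ\|^2\big)\le5K .$$

It follows that $a_1=(6+o(1))/K^2$, and so $\omega\,\mathrm{cost(SODA)}\ge\omega a_1^2=(36+o(1))K^2$. The true ratio tends to infinity.
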